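# A CHANGE-OF-VARIABLES PROOF OF THE PAC GUARANTEE FOR THE ZHONG–HONG SELECTION PROCEDURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhong and Hong (2018) widen the continuation region of Paulson's procedure so that, for every configuration of normal means, the selected alternative is within $\delta$ of the best with probability at least $1-\alpha$. We give a short, self-contained proof of this probably approximately correct (PAC) guarantee with the original constants. For unknown variances, the usual argument conditions on a sample variance and integrates a crossing bound against the chi-square law. We replace it with one affine change of variables, under which the random boundary becomes exactly a likelihood-ratio threshold. The proof covers a common known variance, unknown and unequal variances with jointly normal observations, and the faster screening rule for independent alternatives. Sampling is understood to stop once the terminal sample size is reached or exceeded.

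## 1 INTRODUCTION

A ranking-and-selection (R&S) procedure samples from finitely many alternatives in order to find the one with the largest mean; see Hong et al. (2021) for a review. Fully sequential procedures, such as those of Paulson (1964) and Kim and Nelson (2001), save observations by discarding alternatives as evidence accumulates. Their classical guarantees use the indifference-zone formulation of Bechhofer (1954), in which the best mean leads all others by at least $\delta$. The *probably approximately correct* (PAC) guarantee needs no such gap and asks for an alternative within $\delta$ of the best (Ma and Henderson 2017). Eckman and Henderson (2018) survey the methods for proving it.

Zhong and Hong (2018) obtain the PAC guarantee by tilting Paulson's boundaries outward and truncating the sampling. They state it for a common known variance (their Theorem 1), for unknown and unequal variances (their Theorem 3), and for a faster screening rule (their Proposition 1). Their paper outlines the argument and refers to Paulson (1964) and Hong (2006) for the treatment of unknown variances. Besides a union bound and an inspection of the stopping rule, that route has five steps:

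1. embed each partial sum difference process in a Brownian motion;
2. apply the formula for the supremum of a Brownian motion with drift;
3. show that the first-stage sample variance is independent of the partial sums used in screening, and condition on it;
4. identify its scaled chi-square distribution;
5. average the conditional bound with the chi-square moment generating function.

It is well known that the likelihood-ratio inequality of Ville (1939) and Wald (1945) can replace the first two steps. The resulting argument is the shortest earlier one we know of. It keeps the last three steps, which descend from Stein (1945) and the sequential tests of Baker (1950) and Hall (1962).

In this paper, we remove those steps as well. Shift a sample path by a constant and stretch its first-stage residuals by a fixed factor. This map multiplies volume by $(k-1)/\alpha$, where $k$ is the number of alternatives, and it shortens the path, viewed as a Euclidean vector, exactly when its sum lies above the boundary. The likelihood-ratio inequality, whose proof takes one displayed line, then applies with no conditioning.

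The other ingredients are classical. Deriving a selection guarantee from confidence bounds that hold at all times is the approach of Kao and Lai (1980), the closest earlier work on that part of the argument; see also Edwards (1987). Likelihood ratios are used for other unknown-variance boundaries by Lai (1976) and Wang and Ramdas (2024). Our contribution is the change of variables in Section 3, which we have not seen applied to these boundaries. The efficiency analysis of Zhong and Hong (2018) is a separate result and is not revisited.

Section 2 proves the two classical ingredients and settles the case of a common known variance. Section 3 treats unknown and unequal variances, and Section 4 concludes.

## 2 PROOF FOR A COMMON KNOWN VARIANCE

Let $\mathbb K=\{1,\ldots,k\}$, with $k\ge2$, index alternatives with means $\mu_1\le\cdots\le\mu_k$, and put $\Delta_i=\mu_k-\mu_i$. We regard the observations $X_{i,1},X_{i,2},\ldots$ of alternative $i$ as defined whether or not a procedure uses them. Write $\bar X_i(t)$ for the average of the first $t$, and let $Z_{ij}(t)=t(\bar X_i(t)-\bar X_j(t))$. Given $\delta>0$ and $0<\alpha\le1-1/k$, a procedure is $(\delta,\alpha)$-PAC if its selection $I$ satisfies

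$$\mathbb P(\Delta_I\le\delta)\ge1-\alpha$$

for every configuration of the means. The procedures below have a further parameter $\lambda\in(0,\delta)$, and we abbreviate

$$c=\delta-\lambda,\qquad p=\frac{\alpha}{k-1}.$$

### 2.1 The Likelihood-Ratio Inequality

Our only probabilistic tool is the inequality of Ville and Wald. The terms of the sequences in it need not be independent.

**Lemma 1** Let $\varepsilon$ and $\eta$ be random sequences with terms in $\mathbb R^d$. Suppose that, for every $t\ge n_0$, their first $t$ terms have joint densities $f_t$ and $g_t$, respectively. Then

$$\mathbb P\big(f_t(\varepsilon_1,\ldots,\varepsilon_t)<p\,g_t(\varepsilon_1,\ldots,\varepsilon_t)\text{ for some }t\ge n_0\big)\le p.$$

*Proof.* Let $B_t$ be the set of paths of length $t$ on which the strict inequality holds at time $t$ and at none of the times $n_0,\ldots,t-1$. A sequence has at most one initial segment in these sets. The probability in question is therefore

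$$\sum_{t\ge n_0}\int_{B_t}f_t\;\le\;p\sum_{t\ge n_0}\int_{B_t}g_t\;=\;p\sum_{t\ge n_0}\mathbb P\big((\eta_1,\ldots,\eta_t)\in B_t\big)\;\le\;p.\qquad\square$$

### 2.2 Procedure 1

We state the first procedure of Zhong and Hong (2018) in notation that also serves for the second.

**Assumption 1** (A Common Known Variance) The observations $X_{i,\ell}\sim N(\mu_i,\sigma^2)$ are mutually independent, and $\sigma^2>0$ is known.

**Procedure 1**

**Initialization:** Take $n_0=1$ observation from each alternative. Set $a_{ij}=\sigma^2\log(1/p)/c$ for all $i\ne j$.

**Screening:** Begin with $\mathbb I=\mathbb K$ and $t=n_0$. At time $t$, remove simultaneously every $j\in\mathbb I$ for which some other $i\in\mathbb I$ has

$$Z_{ij}(t)>a_{ij}+ct.\tag{1}$$

**Stopping Rule:** Let $N=\max_{i\ne j}\lfloor a_{ij}/\lambda\rfloor+1$. If $|\mathbb I|=1$ or $t\ge N$, select a survivor with the largest $\bar X_i(t)$. Otherwise, sample each survivor once more and screen at time $t+1$.

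A survivor with the largest sample mean is never removed, so a selection is always made. To analyze it, define for each $i<k$ the centered differences $\varepsilon_{i,\ell}=X_{i,\ell}-X_{k,\ell}+\Delta_i$ and the crossing event

$$E_i=\Big\{\sum_{\ell=1}^t\varepsilon_{i,\ell}>a_{ik}+ct\ \text{ for some }t\ge n_0\Big\}.$$

The next lemma is the confidence-sequence reduction. It treats all competitors alike, whether or not they are within $\delta$ of the best.

**Lemma 2** Run the screening and stopping rules with any $n_0\ge1$ and any finite intercepts $a_{ij}\ge0$, possibly random. If $\mathbb P(E_i)\le p$ for all $i<k$, then $\mathbb P(\Delta_I\le\delta)\ge1-\alpha$.

*Proof.* With probability at least $1-(k-1)p=1-\alpha$, no $E_i$ occurs, that is,

$$Z_{ik}(t)\le a_{ik}+(c-\Delta_i)t\qquad\text{for all }i<k\text{ and }t\ge n_0.$$

Since $\Delta_i\ge0$, alternative $k$ is then never removed. If $I\ne k$, the procedure must have stopped at a time $t\ge N>a_{Ik}/\lambda$ with $\bar X_I(t)\ge\bar X_k(t)$. Hence

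$$0\le Z_{Ik}(t)\le a_{Ik}+(c-\Delta_I)t<(\delta-\Delta_I)t,$$

which gives $\Delta_I<\delta$. $\square$

**Theorem 1** (Zhong and Hong 2018, Theorem 1) Under Assumption 1, Procedure 1 is $(\delta,\alpha)$-PAC.

*Proof.* Fix $i<k$. Apply Lemma 1 to the independent $N(0,2\sigma^2)$ variables $\varepsilon_{i,\ell}$ and to $\eta_\ell=\varepsilon_{i,\ell}+2c$. For $x\in\mathbb R^t$,

$$\frac{g_t(x)}{f_t(x)}=\exp\Big\{\frac{c}{\sigma^2}\Big(\sum_{\ell=1}^t x_\ell-ct\Big)\Big\},$$

which exceeds $1/p$ exactly when $\sum_\ell x_\ell>a_{ik}+ct$. Thus $\mathbb P(E_i)\le p$, and Lemma 2 applies. $\square$

## 3 PROOF FOR UNKNOWN AND UNEQUAL VARIANCES

When the variances are unknown, the intercept $a_{ik}$ is computed from the same observations as the partial sums. We show that $E_i$ is still the event in Lemma 1, for a different choice of $\eta$.

### 3.1 Procedure 2

**Assumption 2** (Unknown and Unequal Variances) The vectors $(X_{1,\ell},\ldots,X_{k,\ell})$, $\ell\ge1$, are independent and identically distributed (i.i.d.) multivariate normal. Their covariance matrix is arbitrary and unknown.

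Correlation between alternatives, as induced by common random numbers, is thus allowed.

**Procedure 2**

**Initialization:** Take $n_0\ge2$ observations from each alternative. For $i\ne j$, let $S_{ij}^2$ be the sample variance, with divisor $n_0-1$, of the differences $X_{i,\ell}-X_{j,\ell}$, $\ell\le n_0$. Set $a_{ij}=h^2S_{ij}^2$, where

$$h^2=\frac{(n_0-1)(r^2-1)}{4c},\qquad r=p^{-1/(n_0-1)}.\tag{2}$$

**Screening and Stopping Rule:** Use those of Procedure 1.

**Remark 1** These statements make two conventions of Zhong and Hong (2018) explicit. First, their stopping test is printed as $t=N$. It agrees with $t\ge N$ unless $N<n_0$, in which case the printed test could never be met.

Second, their Assumption 2 mentions only normal marginals, which would not suffice under arbitrary dependence. To see this, take $k=2$, $\Delta_1=2\delta$, and a common variance $\sigma^2$. A maximal coupling gives $X_{1,\ell}=X_{2,\ell}+\delta$ with probability tending to one as $\sigma\to\infty$. If this holds for all $\ell\le n_0$, then $S_{12}^2=0$ and the best alternative is removed at once. The proof below needs only that, for each $i<k$, the differences $X_{i,\ell}-X_{k,\ell}$ are i.i.d. normal.

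**Theorem 2** (Zhong and Hong 2018, Theorem 3) Under Assumption 2, Procedure 2 is $(\delta,\alpha)$-PAC.

*Proof.* Fix $i<k$. By Lemma 2, it suffices to show that $\mathbb P(E_i)\le p$. The terms of $\varepsilon=(\varepsilon_{i,\ell})_{\ell\ge1}$ are i.i.d. $N(0,v)$ for some $v\ge0$. If $v=0$, then $\mathbb P(E_i)=0$, so assume $v>0$.

For $t\ge n_0$ and $x\in\mathbb R^t$, let $\bar x$ and $s^2(x)$ be the sample mean and sample variance of the first $n_0$ coordinates. With $\mathbf 1=(1,\ldots,1)$, define

$$Rx=(x_1-\bar x,\ldots,x_{n_0}-\bar x,0,\ldots,0),\qquad \Phi x=x-2c\mathbf 1+(r-1)Rx.$$

Here $R$ is an orthogonal projection of rank $n_0-1$, with $R\mathbf 1=0$ and $\|Rx\|^2=(n_0-1)s^2(x)$. So $\Phi x$ is obtained from $x-2c\mathbf 1$ by multiplying its component $Rx$ by $r$. In particular, $\Phi$ has Jacobian $r^{n_0-1}$. By Pythagoras' theorem and (2),

$$\|\Phi x\|^2=\|x-2c\mathbf 1\|^2+(r^2-1)\|Rx\|^2=\|x\|^2-4c\Big(\sum_{\ell=1}^t x_\ell-ct-h^2s^2(x)\Big).\tag{3}$$

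The map $\Phi$ acts invertibly on the first $n_0$ coordinates, in the same way for every $t$, and subtracts $2c$ from each later coordinate. Hence $\eta=\Phi^{-1}\varepsilon$ is a well-defined random sequence. Its first $t$ terms have density $g_t(x)=r^{n_0-1}f_t(\Phi x)$, where $f_t(x)=(2\pi v)^{-t/2}e^{-\|x\|^2/(2v)}$. By (3),

$$\frac{g_t(x)}{f_t(x)}=r^{n_0-1}\exp\Big\{\frac{2c}{v}\Big(\sum_{\ell=1}^t x_\ell-ct-h^2s^2(x)\Big)\Big\}.\tag{4}$$

Since $r^{n_0-1}=1/p$, this ratio exceeds $1/p$ exactly when $\sum_\ell x_\ell>h^2s^2(x)+ct$. Since $h^2s^2(\varepsilon)=a_{ik}$, Lemma 1 gives $\mathbb P(E_i)\le p$. $\square$

**Remark 2** The proof accounts for the constants in (2). A volume factor of $1/p$, spread evenly over the $n_0-1$ residual directions, requires a stretch of $r$ in each. That stretch adds $4ch^2s^2(x)$ to the squared length. The unknown variance drops out because comparing $f_t(\Phi x)$ with $f_t(x)$ amounts to comparing two lengths.

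### 3.2 Faster Pairwise Comparisons

For independent alternatives, Zhong and Hong (2018) reduce the work in each round to $\mathcal O(k)$ with a device of Hong et al. (2016). Let $S_j^2$ be the first-stage sample variance of alternative $j$. They take $a_{ij}=h^2(S_i^2+S_j^2)$ and retain $j$ if and only if

$$t\bar X_j(t)+h^2S_j^2\ \ge\ \max_{i\in\mathbb I}\big\{t\bar X_i(t)-h^2S_i^2\big\}-ct.\tag{5}$$

The term $i=j$ never causes a removal, so (5) is rule (1) with the new intercepts. To prove its validity, we divide the shift between the two alternatives in proportion to their variances.

**Proposition 1** (Zhong and Hong 2018, Proposition 1) Suppose that Assumption 2 holds and the alternatives are independent. Then Procedure 2, with $a_{ij}=h^2(S_i^2+S_j^2)$ and screening rule (5), is $(\delta,\alpha)$-PAC.

*Proof.* Fix $i<k$, and write $\sigma_j^2=\operatorname{Var}(X_{j,1})$. If $\sigma_i\sigma_k=0$, then $S_i^2+S_k^2=S_{ik}^2$ almost surely, and the previous proof gives $\mathbb P(E_i)\le p$. Otherwise, put $v=\sigma_i^2+\sigma_k^2$ and, for $j\in\{i,k\}$,

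$$c_j=\frac{c\,\sigma_j^2}{v},\qquad r_j=\Big(1+\frac{4c_jh^2}{n_0-1}\Big)^{1/2}.$$

Then $c_i+c_k=c$, and so $r_i^2r_k^2\ge1+4ch^2/(n_0-1)=r^2$.

Consider the sequence of pairs $(X_{i,\ell}-\mu_i,\ \mu_k-X_{k,\ell})$, whose two coordinates are independent and sum to $\varepsilon_{i,\ell}$. Form $\eta$ by applying $\Phi^{-1}$ to each coordinate sequence, with $(c_j,r_j)$ in place of $(c,r)$. The derivation of (4) used only the first relation in (2), which $(c_j,r_j)$ also satisfies. As $2c_j/\sigma_j^2=2c/v$, multiplying the two instances of (4) gives

$$\frac{g_t(x,y)}{f_t(x,y)}=(r_ir_k)^{n_0-1}\exp\Big\{\frac{2c}{v}\Big(\sum_{\ell=1}^t(x_\ell+y_\ell)-ct-h^2\big[s^2(x)+s^2(y)\big]\Big)\Big\}.$$

The leading factor is at least $1/p$, and on $E_i$ the exponent is positive for some $t\ge n_0$. Lemma 1 gives $\mathbb P(E_i)\le p$, and Lemma 2 completes the proof. $\square$

## 4 CONCLUSION

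For normal observations, and with the conventions of Remark 1, we have proved all three PAC statements of Zhong and Hong (2018) with their original constants. The unknown-variance case rests on the identity (3), which turns a crossing of the estimated boundary into a comparison of two Euclidean lengths. The proof uses no Brownian motion, optional stopping theorem, independence of the sample mean and variance, or chi-square calculation.
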